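\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\hG}{\widehat G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Sharp Rates for the Sampled Policy Gradient in Continuous-Time Markov Regime-Switching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case bias of the sample-and-hold policy-gradient estimator for regime-switching diffusions whose volatility may be degenerate and controlled. Let the coefficients and the policy have three derivatives, and let the rewards have smoothness $s\in[1,3]$. On a uniform grid of mesh $\Delta$, with switching rates at most $q$, the bias has exact order $\min\{1,(1+q)\Delta\}^{(s-1)/2}$, measured in a weighted $L^2$ norm over starting points. If the action is also resampled at regime transitions, the order becomes $\Delta^{(s-1)/2}$, with a constant independent of the switching generator and of the number of regimes. An approximate critic adds only its first-order Sobolev error. For Lipschitz rewards and the exact critic, the variance is bounded uniformly in the mesh and the generator. Neither occupation matching nor smoothness of the value function is assumed.
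\end{abstract}

\section{Introduction}

Reinforcement learning (RL) improves a control policy from observed trajectories when the model is unavailable. In an actor-critic method, policy evaluation (PE) supplies an approximate value function, and the increments of this function drive a policy gradient (PG) step. In continuous time the objective is defined through relaxed dynamics, but the learner can sample only finitely many actions. The usefulness of a PG formula therefore depends on the error made by holding each action until the next decision time.

The relaxed formulation goes back to \citet{WZZ}. \citet{JZa,JZb} developed its martingale theory and identified the gradient as the value of an auxiliary PE problem. More recently, \citet{HQZZ} proved PG formulas for uniformly elliptic models with twice differentiable averaged data.

One line of later work adds regimes. \citet{HLYZ} treat switching as a decision, and \citet{PR} approximate optimal controls of switching diffusions. Our starting point is the trajectory PG theorem of \citet{ZLZ} for an exogenous Markov chain. It assumes a sufficiently smooth value function and an action process whose occupation measure equals the relaxed one. For finite grids, those authors prove consistency after assuming that the accumulated remainders vanish and that the occupation integrals converge. They obtain no rate.

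A second line studies the sampling of actions. \citet{STZ} treat linear-quadratic models, and \citet{BT} identify a grid-sampling limit. \citet{VBN} bound Euler errors of gradient functionals for smooth data. Closest to the present paper is \citet{JOZ}. For diffusions without switching and sufficiently smooth data, they show that the sampled PG estimator has first-order bias and bounded variance.

Two difficulties remain. First, under volatility control the gradient involves second derivatives of the value function, and a Taylor expansion of the sampling error requires more. A degenerate diffusion does not create these derivatives. For a reward with a kink, the mean of a single actor increment can be of order $\sqrt\Delta$, so a term-by-term bound does not even show that the sum stays bounded. Second, applying the coupled generator twice produces powers of the switching rates. Such estimates lose their content when regimes change quickly.

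We resolve both difficulties for arbitrary decision times adapted to the chain. Let $\Delta$ bound the holding times. Let $\eps$ be the expected time during which the current action was sampled in a regime other than the current one. For rewards of smoothness $s\in[1,3]$ and a critic $v$, Theorem~\ref{thm:main} gives
\[
\|\E\hG(v)-\nabla_\phi J\|\le C(\Delta+\eps)^{(s-1)/2}+C\sup_{t,i}\|v-J\|_{H^1},
\]
with $C$ independent of the generator. At $s=1$ the first term can be replaced by one that tends to zero. Theorem~\ref{thm:var} bounds the variance with the same uniformity. Theorem~\ref{thm:sharp} gives a matching lower bound for every mesh and switching rate. Thus a fixed grid needs $q\Delta\to0$, while resampling at transitions removes this restriction.

We assume more regularity of the coefficients and policy than the Lipschitz conditions of \citet{ZLZ}, but none of the value function. The main estimate averages over the starting point, as it must for rough rewards (Example~\ref{ex:point}). For smooth data we also prove it at every point.

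Several tools are classical. Energy estimates for degenerate equations appear in \citet{OR} and \citet{LL}. Our view of resampling as an orthogonal projection parallels the product formula of \citet{Kato}. We telescope local errors as in \citet{TT} and interpolate between rough and smooth data as in \citet{PT}. Adding jump times to a grid goes back to \citet{Platen}. The main new step measures the actor increment and the local error in a norm dual to the energy dissipated under each action. This allows first-order accuracy with three derivatives, and a variance bound with one.

Section~\ref{sec:form} sets up the model. Sections~\ref{sec:PE} and~\ref{sec:PG} treat PE and PG along a regime path. Section~\ref{sec:AC} proves the bias and variance bounds, Section~\ref{sec:ex} proves sharpness, and Section~\ref{sec:end} concludes.

\section{Problem formulation and Preliminaries}\label{sec:form}

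Let $\alpha$ be a Markov chain on $\{1,\dots,L\}$ with generator $Q$ and filtration $(\cF_t)$, and put $q=\max_i|q_{ii}|$. With an independent Brownian motion $W$, the state in $\mathbb R^d$ follows
\[
dX_t=b(t,X_t,\alpha_t,a_t)\,dt+\sigma(t,X_t,\alpha_t,a_t)\,dW_t,\qquad 0\le t\le T.
\]
Actions lie in a Polish space with a $\sigma$-finite measure $\lambda$. The policy has density $\pi^\phi(a\mid t,x,i)$, with $\phi$ in an open set. We argue one component at a time, so we take $\phi$ scalar and write a dot for $\nabla_\phi$. For a running reward $r$, a regularizer $p$ and a temperature $\gamma\ge0$, set
\[
w=\sqrt{\pi^\phi},\qquad \ell=r+\gamma\,p(t,x,i,a,\pi^\phi(\cdot\mid t,x,i)),\qquad R=\int \ell\, w^2\,d\lambda .
\]
The relaxed state $\widetilde X$ has drift $\int w^2b\,d\lambda$ and covariance $\int w^2\sigma\sigma^\top d\lambda$. Its value function is
\[
J(t,x,i)=\E_{t,x,i}\Big[\int_t^Te^{-\beta(t'-t)}R(t',\widetilde X_{t'},\alpha_{t'})\,dt'+e^{-\beta(T-t)}h(\widetilde X_T)\Big].
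\]

Write $\ip x=(1+|x|^2)^{1/2}$. Take $m\equiv1$ for bounded coefficients, or $m=\ip x$ for linear growth. Fix $c\ge0$ and $\varrho>d+4c$. Let $H=L^2(\omega\,dx)$ with $\omega=\ip x^{-\varrho}$, with norm $\|\cdot\|$ and inner product $\ip{\cdot,\cdot}$. Define
\[
\|u\|_j^2=\sum_{l\le j}\|m^l\nabla^lu\|^2,\qquad [\chi]_j=\sum_{l\le j}\|m^l\nabla^l\chi\|_\infty .
\]
The first norm defines the space $H^j$, in which $C_c^\infty$ is dense. All these norms are taken in $x$ only.

\begin{assumption}\label{ass}
All data are Borel, and the following bounds hold for all $t,i,a,\phi$.
\begin{itemize}
\item[(i)] $b,\sigma$ are continuous in $t$, and $[b/m]_3+[\sigma/m]_3\le K$.
\item[(ii)] $w$ is $C^1$ in $\phi$, and $w,\dot w$ are continuous in $(t,x,\phi)$. Moreover,
\[
[w]_3+[\dot w]_3+\|\partial_tw\|_\infty+\|\partial_t\dot w\|_\infty\le\Lambda(a),\qquad \int\Lambda^2d\lambda\le K.
\]
\item[(iii)] $\|h\|_1\le K$, and $\ell$ is $C^1$ in $\phi$. Each $F\in\{\ell,\dot\ell\}$ is continuous in $(t,\phi)$ with values in $H^1$, and
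\[
\|F\|_1\le\Gamma(a),\qquad |F|+|\partial_tF|\le\Gamma(a)\ip x^c,\qquad \int\Gamma^2\Lambda^2d\lambda\le K.
\]
\end{itemize}
\end{assumption}

No ellipticity is required. Condition (ii) covers softmax and Gaussian policies with bounded, sufficiently smooth logits, means and log-variances. The relaxed law is well defined because $w\sigma$ is Lipschitz in $x$ with values in $L^2(\lambda)$. By dominated convergence, $R$ and $\dot R=\int(2w\dot w\ell+w^2\dot\ell)\,d\lambda$ are bounded and continuous in $(t,\phi)$ with values in $H^1$. Also $|\partial_t\dot R|\le C\ip x^c$.

Below, $C$ depends only on $K,T,\beta,c,\varrho$, the dimensions, and any further bounds on the data stated in a result. \emph{It never depends on $Q$, $L$, the regime path or the decision times.}

To measure the smoothness of the rewards at a given $\phi$, put
\[
\cK(\eta,u)=\inf_{\hat u\in H^3}\big(\|u-\hat u\|_1+\eta\|\hat u\|_3\big),\qquad
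\varpi(\eta)=\eta+\cK(\eta,h)+\sup_{t,i}\big[\cK(\eta,R)+\cK(\eta,\dot R)\big].
\]
Since $R$ and $\dot R$ have compact ranges in $H^1$, we have $\varpi(\eta)\to0$ as $\eta\to0$. The rewards have \emph{smoothness} $s\in[1,3]$ if $\varpi(\eta)\le C\eta^{(s-1)/2}$ for $\eta\le2T$. When $\varrho$ is large, mollification at scale $\sqrt\eta$ shows that this holds for $C^s$ rewards whose local norms grow polynomially. It also gives $s=3/2$ for the payoff $x_1^+$.

A \emph{decision rule} is a sequence of $(\cF_t)$-stopping times $0=\tau_0<\dots<\tau_N=T$ with $\E N<\infty$ and $\Delta_k:=\tau_{k+1}-\tau_k\le\Delta\le T$. An action $a_k\sim\pi^\phi(\cdot\mid\tau_k,X_{\tau_k},\alpha_{\tau_k})$ is drawn with independent noise and held on $I_k=[\tau_k,\tau_{k+1})$. The \emph{stale time} and its mean are
\[
\Theta=\sum_k\int_{I_k}\mathbf 1_{\{\alpha_t\ne\alpha_{\tau_k}\}}\,dt,\qquad \eps=\E\Theta .
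\]
Each transition causes at most $\Delta$ units of stale time, so $\eps\le T\min\{1,q\Delta\}$. The \emph{jump-adapted rule} adds all transition times to a uniform grid. It has $\eps=0$ and $\E N\le\lceil T/\Delta\rceil+qT$.

A \emph{critic} is a Borel function $v(t,x,i)$ that is bounded in $H^1$. Write $v_k=v(\tau_k,\cdot,\alpha_{\tau_k})$. The actor direction is
\begin{equation}\label{eq:est}
\begin{aligned}
\hG(v)&=\sum_{k<N}e^{-\beta\tau_k}\big[\nabla_\phi\log\pi^\phi\;\delta_k+\gamma\Delta_k\nabla_\phi p\big],\\
\delta_k&=v_{k+1}(X_{\tau_{k+1}})-v_k(X_{\tau_k})+\Delta_k\big[\ell-\beta v_k(X_{\tau_k})\big],
\end{aligned}
\end{equation}
where $\pi^\phi,p,\ell$ are evaluated at $(\tau_k,X_{\tau_k},\alpha_{\tau_k},a_k)$. On a deterministic grid this is the estimator of \citet{ZLZ}.

We shall use energy estimates for operators
\[
\cL u=\tfrac12\int\sigma_z^\top\nabla^2u\,\sigma_z\,dz+b\cdot\nabla u,\qquad
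[\sigma_z/m]_3\le K_z,\quad [b/m]_3+\int K_z^2\,dz\le C .
\]
Here $z$ ranges over a measure space, and the coefficients are piecewise continuous in $t$. Put $V_z=\sigma_z\cdot\nabla$ and $Vu\cdot Vf=\int V_zu\,V_zf\,dz$. Define
\[
\|Y\|_*=\sup\{\ip{Y,f}:f\in H^1,\ \|f\|+\|Vf\|\le1\},\qquad [\cL,\chi]u=\cL(\chi u)-\chi\cL u .
\]
The dual norm always refers to the operator and time under discussion. A \emph{solution} of $\partial_tu+\cL u+Y=0$ is a function in $L^2_tH^1$ satisfying the equation in $L^2_t(H^1)'$. Let $P_{t,t'}$ be the transition operators of $\cL$.

\begin{lemma}[Energy estimates]\label{lem:energy}
The following hold for every real weight exponent $\varrho$.
\begin{itemize}
\item[(i)] $\|\cL u\|_*\le C\|u\|_1$, $\ \|\chi Y\|_*\le C[\chi]_1\|Y\|_*$, and $\|[\cL,\chi]u\|_*\le C[\chi]_2\|u\|$.
\item[(ii)] Every solution on $[t,t']$ satisfies
\[
\|u(t)\|^2+\tfrac12\int_t^{t'}\|Vu\|^2\le e^{C(t'-t)}\Big(\|u(t')\|^2+C\int_t^{t'}\|Y\|_*^2\Big).
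\]
\item[(iii)] $\|P_{t,t'}u\|_j\le C\|u\|_j$ for $0\le j\le3$. For terminal data in $H^1$ and $Y\in L^2_tH^1$, the unique solution is given by Duhamel's formula. Moreover,
\begin{equation}\label{eq:Pcomm}
\|\chi P_{t,t'}u-P_{t,t'}(\chi u)\|\le C[\chi]_2\sqrt{t'-t}\,\|u\|.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\ip{\cL u,f}=-\tfrac12\ip{Vu,Vf}+\ip{\hat b\cdot\nabla u,f},\qquad
\hat b=b-\tfrac12\int\big(V_z\sigma_z+\omega^{-1}\operatorname{div}(\omega\sigma_z)\sigma_z\big)\,dz,
\]
with $[\hat b/m]_1\le C$. This gives the first bound in (i), together with
\begin{align}
\ip{\cL u,u}&\le-\tfrac12\|Vu\|^2+C\|u\|^2,\label{eq:coer}\\
\ip{[\cL,\chi]u,f}&=\tfrac12\ip{V\chi\cdot Vu,f}-\tfrac12\ip{uV\chi,Vf}+\ip{u\,\hat b\cdot\nabla\chi,f}.\label{eq:comm}
\end{align}
The second bound in (i) is the product rule. The third follows by moving $V$ off $u$ in the first term of \eqref{eq:comm}. For (ii), use $-\frac{d}{dt}\|u\|^2=2\ip{\cL u+Y,u}$, then \eqref{eq:coer} and the inequalities of Young and Gr\"onwall.

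For (iii), let $\partial^\kappa$ have order $j\le3$. When exactly one derivative falls on $\sigma_z\sigma_z^\top$, one factor $\sigma_z$ remains. Hence
\begin{equation}\label{eq:diff}
m^j|\partial^\kappa\cL u-\cL\partial^\kappa u|\le Cm^j|V\nabla^ju|+C\sum_{l\le j}m^l|\nabla^lu|.
\end{equation}
Apply \eqref{eq:coer} to $\partial^\kappa u$ with weight $m^{2j}\omega$, and sum over $\kappa$. The first term of \eqref{eq:diff} is absorbed by the dissipation. This proves the $H^j$ bound for smooth, rapidly decreasing solutions.

For terminal data in $C_c^\infty$, such solutions exist after we mollify and cut off the coefficients and add a small Laplacian. These changes preserve the bounds on $\cL$ up to a constant. Stability of Lipschitz SDEs and weak compactness then give the bound, and the equation, for $P_{t,t'}u$. The case $j=0$ shows that a law $\rho\,\omega\,dx$ with $\rho\in H$ is carried to a law of the same type. Thus the extension by density agrees almost everywhere with the probabilistic operator. Uniqueness follows from (ii).

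Finally, the difference in \eqref{eq:Pcomm} vanishes at $t'$ and has source $-[\cL,\chi]P_{t,t'}u$. Apply (i) and (ii).
\end{proof}

\section{Policy Evaluation along a regime path}\label{sec:PE}

Fix a path of $\alpha$ and evaluate all data at $(t,x,\alpha_t)$. Define
\[
\cL^au=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2u)+b\cdot\nabla u,\qquad
\widetilde\cL=\int w^2\cL^a\,d\lambda,\qquad S=\nabla_\phi\widetilde\cL=\int2w\dot w\,\cL^a\,d\lambda .
\]
Lemma~\ref{lem:energy} applies to $\cL^a$, with fields $V^a=\sigma^\top\nabla$ and transition operators $P^a$. It also applies to $\widetilde\cL$, with fields $\widetilde V=(wV^a)_a$ and transition operators $\widetilde P$. The generator $Q$ appears in neither. Both PE and PG lead to the equation
\begin{equation}\label{eq:lim}
\partial_tg+\widetilde\cL g+Sv+f=0,\qquad g(T)=g_T .
\end{equation}
Although $S$ has order two, $g$ is only one derivative less regular than $v$.

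\begin{proposition}\label{prop:reg}
Let $A_j^2=\|g_T\|_j^2+\int_0^T(\|v\|_{j+1}^2+\|f\|_j^2)\,dt$. For $g_T\in H^3$, $f\in L^2_tH^3$ and $v\in L^2_tH^5$, the solution of \eqref{eq:lim} satisfies
\begin{align}
\sup_t\|g(t)\|_j&\le CA_j,&&j=0,1,2,\label{eq:reg1}\\
\int_0^T\Big(\int\|w\cL^ag\|_{j-1}^2\,d\lambda+\|\partial_tg\|_{j-1}^2\Big)dt&\le CA_j^2,&&j=1,2.\label{eq:reg2}
\end{align}
The solution map and these estimates extend by density to all data with $A_j<\infty$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:energy}(iii), $g$ is bounded in $H^3$, which justifies the calculations below. By part (i) of that lemma,
\[
|\ip{Sv,u}|\le C\|v\|_1\int\big(\Lambda^2\|u\|+\Lambda\|wV^au\|\big)\,d\lambda\le C\|v\|_1\big(\|u\|+\|\widetilde Vu\|\big).
\]
For $|\kappa|=l\le2$, the difference $\partial^\kappa Sv-S\partial^\kappa v$ contains at most $l+1$ derivatives of $v$. Hence, for the weight $m^{2l}\omega$, the dual norm of $\partial^\kappa Sv$ is at most $C\|v\|_{l+1}$. Differentiate \eqref{eq:lim} and use \eqref{eq:coer} and \eqref{eq:diff} as before. This gives
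\[
\sup_t\|g\|_j^2+\sum_{l\le j}\int_0^T\!\!\int\|m^lwV^a\nabla^lg\|^2\,d\lambda\,dt\le CA_j^2 .
\]
The second-order part of $w\cL^ag$ is a contraction of $\sigma$ with $wV^a\nabla g$. Therefore
\[
\|w\cL^ag\|_{j-1}\le C\|m^jwV^a\nabla^jg\|+C\Lambda\|g\|_j,\qquad j=1,2.
\]
This bounds the first term in \eqref{eq:reg2}. The second follows from $\partial_tg=-\int w(w\cL^ag)\,d\lambda-Sv-f$.
\end{proof}

The value along the path, discounted to time zero, is
\[
J^\alpha(t)=e^{-\beta T}\widetilde P_{t,T}h+\int_t^Te^{-\beta t'}\widetilde P_{t,t'}R(t',\cdot,\alpha_{t'})\,dt'.
\]
It is bounded in $H^1$. For every stopping time $\tau\le T$, independence and the strong Markov property give
\begin{equation}\label{eq:anneal}
\E[J^\alpha(\tau)\mid\cF_\tau]=e^{-\beta\tau}J(\tau,\cdot,\alpha_\tau).
\end{equation}

\section{Policy Gradient under regime-switching}\label{sec:PG}

Let $\cG[v,f]=g(0)$, where $g$ solves \eqref{eq:lim} with $g_T=0$. By \eqref{eq:reg1}, $\cG$ is bounded from $L^2_tH^1\times L^2_tH$ to $H$. For $v\in L^2_tH^2$,
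\begin{equation}\label{eq:duh}
\cG[v,f]=\int_0^T\widetilde P_{0,t}\big(S_tv(t)+f(t)\big)\,dt .
\end{equation}
We need the following form of the auxiliary-PE representation of \citet{JZb}.

\begin{proposition}\label{prop:grad}
The map $\phi\mapsto J(0,\cdot,i)$ is $C^1$ with values in $H$, and
\[
\nabla_\phi J(0,\cdot,i)=\E_i\,\cG\big[J^\alpha,\,e^{-\beta t}\dot R\big].
\]
\end{proposition}

\begin{proof}
Fix the path. Let $u^\phi$ solve \eqref{eq:lim} with $v=0$ and data $(g_T,f)\in H^3\times L^2_tH^3$ independent of $\phi$. Duhamel's formula gives
\begin{equation}\label{eq:perf}
u^{\phi'}(t)-u^\phi(t)=\int_t^T\widetilde P^{\phi'}_{t,t'}\int_\phi^{\phi'}S^\psi_{t'}u^\phi(t')\,d\psi\,dt'.
\end{equation}
The operators $S^\psi:H^2\to H$ are uniformly bounded, and they are strongly continuous in $\psi$ by dominated convergence. Thus $u^\phi(t)$ is Lipschitz in $\phi$ with values in $H$. Taking $f=0$ and any terminal time, we see by density that $\widetilde P^\phi$ is strongly continuous on $H$. Since $u^\phi(t)$ is bounded in $H^3$, interpolation shows that it is continuous in $\phi$ with values in $H^2$. By \eqref{eq:perf}, $u^\phi(0)$ is therefore $C^1$ in $H$, with derivative $\cG[u^\phi,0]$.

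By \eqref{eq:reg1}, this derivative has norm at most $C(\|g_T\|_1+\|f\|_{L^2H^1})$, uniformly in $\phi$. The conclusion thus extends to data in $H^1\times L^2_tH^1$. The curve $\phi\mapsto R$ is $C^1$ in $L^2_tH^1$, so the product rule gives $\nabla_\phi J^\alpha(0)=\cG[J^\alpha,e^{-\beta t}\dot R]$. The bounds are uniform in the path, and we may take expectations.
\end{proof}

\section{Actor-Critic Directions on finite grids}\label{sec:AC}

\subsection{Stability and consistency}

Keep the regime path fixed, so that the decision times are deterministic. Let $w_k,\dot w_k$ denote the values at $(\tau_k,\cdot,\alpha_{\tau_k})$, and let $P_k^a=P^a_{\tau_k,\tau_{k+1}}$. Put
\[
\Pi_kg=\int w_k^2P^a_kg\,d\lambda,\qquad S_kv=\int2w_k\dot w_k(P^a_kv-v)\,d\lambda .
\]
For step functions with $v(t)=v_{k+1}$ and $f(t)=f_k$ on $I_k$, define $\cG^\Delta[v,f]=g_0$ through
\begin{equation}\label{eq:rec}
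g_N=0,\qquad g_k=\Pi_kg_{k+1}+S_kv_{k+1}+\Delta_kf_k .
\end{equation}

\begin{lemma}[One-step inequality]\label{lem:step}
Let $\zeta^a$ solve $\partial_t\zeta^a+\cL^a\zeta^a+Y^a=0$ on $I_k$, with terminal value zero, and put $y_k^2=\int\!\int_{I_k}\|Y^a\|_*^2\,dt\,d\lambda$. For $g\in H^1$, put $u^a(t)=P^a_{t,\tau_{k+1}}g$ and $D_k(g)=\int\!\int_{I_k}\|w_kV^au^a\|^2\,dt\,d\lambda$. Then
\begin{equation}\label{eq:step}
\Big\|\Pi_kg+\int w_k\zeta^a(\tau_k)\,d\lambda\Big\|^2+\tfrac16D_k(g)\le(1+C\Delta_k)\|g\|^2+Cy_k^2 .
\end{equation}
Consequently, if $e_N=0$ and $e_k=\Pi_ke_{k+1}+\int w_k\zeta^a(\tau_k)\,d\lambda+r_k$ with $r_k\in H$, then
\begin{equation}\label{eq:sum}
\max_k\|e_k\|\le C\Big(\sum_ky_k^2\Big)^{1/2}+C\sum_k\|r_k\|.
\end{equation}
\end{lemma}

\begin{proof}
The function $U^a=w_ku^a+\zeta^a$ solves the equation for $\cL^a$ with source $Y^a-[\cL^a,w_k]u^a$. Lemma~\ref{lem:energy} gives
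\[
\|U^a(\tau_k)\|^2+\tfrac12\int_{I_k}\|V^aU^a\|^2\le e^{C\Delta_k}\|w_kg\|^2+C\Lambda^2\Delta_k\|g\|^2+C\int_{I_k}\|Y^a\|_*^2 .
\]
Integrate in $a$. Since $\int w_k^2d\lambda=1$, we have
\[
\int\|w_kg\|^2d\lambda=\|g\|^2,\qquad \Big\|\int w_kU^a\,d\lambda\Big\|^2\le\int\|U^a\|^2d\lambda .
\]
Also $\|w_kV^au^a\|\le\|V^aU^a\|+C\Lambda\|g\|+\|V^a\zeta^a\|$, and $\int_{I_k}\|V^a\zeta^a\|^2\le C\int_{I_k}\|Y^a\|_*^2$. This proves \eqref{eq:step}.

Without the term $D_k$, the inequality extends to $g\in H$. In particular, $\Pi_k$ has norm at most $1+C\Delta_k$. To obtain \eqref{eq:sum}, split $e$ by linearity into the parts driven by $\zeta$ and by $r$, and apply the discrete Gr\"onwall inequality to each.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
The recursion \eqref{eq:rec} satisfies
\[
\max_k\|g_k\|\le C\|v\|_{L^2H^1}+C\|f\|_{L^1H}.
\]
If $f=0$, then also $\sum_kD_k(g_{k+1})\le C\|v\|_{L^2H^1}^2$. Both bounds remain true with $\Pi_k-I$ in place of $S_k$.
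\end{proposition}

\begin{proof}
Let $z^a(t)=P^a_{t,\tau_{k+1}}v_{k+1}-v_{k+1}$ and $\zeta^a=2\dot w_kz^a$. Then $S_kv_{k+1}=\int w_k\zeta^a(\tau_k)\,d\lambda$. The source of $\zeta^a$ is
\[
Y^a=2\dot w_k\cL^av_{k+1}-2[\cL^a,\dot w_k]z^a,\qquad\text{so}\qquad\|Y^a\|_*\le C\Lambda\|v_{k+1}\|_1 .
\]
Apply \eqref{eq:sum} for the first bound, and sum \eqref{eq:step} for the second. For $\Pi_k-I$, replace $2\dot w_k$ by $w_k$.
\end{proof}

\begin{proposition}[Consistency]\label{prop:cons}
For step functions $v,f$ with values in $H^3$,
\[
\|\cG^\Delta[v,f]-\cG[v,f]\|\le C(\Delta+\Theta)\max_k\big(\|v_{k+1}\|_3+\|f_k\|_3\big).
\]
\end{proposition}

\begin{proof}
By scaling and density, assume that the maximum is at most one and that the data lie in $C_c^\infty$. Let $g(t)$ solve \eqref{eq:lim} with $g_T=0$, and set
\[
F^a=\partial_tg+\cL^ag,\qquad B^a=wF^a+2\dot w\,\cL^av .
\]
Proposition~\ref{prop:reg} with $j=2$ and equation \eqref{eq:lim} give
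\begin{equation}\label{eq:B}
\|F^a\|+\|\cL^av\|\le C,\qquad\int_0^T\!\!\int\|B^a\|_1^2\,d\lambda\,dt\le C,\qquad\int wB^a\,d\lambda=-f .
\end{equation}
On $I_k$, define
\[
u^a(t)=P^a_{t,\tau_{k+1}}g(\tau_{k+1})-g(t),\quad z^a(t)=P^a_{t,\tau_{k+1}}v_{k+1}-v_{k+1},\quad Z^a(t)=\int_t^{\tau_{k+1}}B^a\,dt'.
\]
The functions $u^a$ and $z^a$ vanish at $\tau_{k+1}$ and have sources $F^a$ and $\cL^av$. Hence $\|u^a\|+\|z^a\|\le C\Delta_k$.

Put $U^a=w_ku^a+2\dot w_kz^a-Z^a$. The error $e_k=g_k-g(\tau_k)$ satisfies $e_k=\Pi_ke_{k+1}+l_k$, where, by the last identity in \eqref{eq:B},
\begin{equation}\label{eq:loc}
\begin{aligned}
l_k&=\int w_k(w_ku^a+2\dot w_kz^a)(\tau_k)\,d\lambda+\Delta_kf_k\\
&=\int w_kU^a(\tau_k)\,d\lambda+\int_{I_k}\!\int(w_k-w)B^a\,d\lambda\,dt .
\end{aligned}
\end{equation}
Direct differentiation gives $\partial_tU^a+\cL^aU^a+Y^a+\bar Y^a=0$, with
\[
Y^a=\cL^aZ^a-[\cL^a,w_k]u^a-2[\cL^a,\dot w_k]z^a,\qquad
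\bar Y^a=(w_k-w)F^a+2(\dot w_k-\dot w)\cL^av .
\]
By Lemma~\ref{lem:energy}(i), $\|Y^a\|_*\le C\|Z^a\|_1+C\Lambda\Delta$. Since $\int_{I_k}\|Z^a\|_1^2\le\Delta^2\int_{I_k}\|B^a\|_1^2$, we obtain $\sum_ky_k^2\le C\Delta^2$ from \eqref{eq:B}.

Write $U^a=\zeta^a+\int_t^{\tau_{k+1}}P^a_{t,t'}\bar Y^a\,dt'$, so that $\zeta^a$ has source $Y^a$. On $I_k$ we have
\[
|w_k-w|+|\dot w_k-\dot w|\le2\Lambda\big(\Delta+\mathbf 1_{\{\alpha_t\ne\alpha_{\tau_k}\}}\big).
\]
The contribution of $\bar Y^a$ and the last term of \eqref{eq:loc} therefore form a remainder $r_k$ with $\sum_k\|r_k\|\le C(\Delta+\Theta)$. Now apply \eqref{eq:sum}.
\end{proof}

\subsection{The bias of the actor direction}

\begin{theorem}[Trajectory policy gradient with an explicit rate]\label{thm:main}
Let Assumption~\ref{ass} hold. For every generator $Q$, decision rule, initial regime $i$ and critic $v$,
\begin{equation}\label{eq:main}
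\big\|\E_{\cdot,i}\hG(v)-\nabla_\phi J(0,\cdot,i)\big\|\le C\varpi(\Delta+\eps)+C\sup_{t,j}\|(v-J)(t,\cdot,j)\|_1 .
\end{equation}
In particular, for fixed $Q$, $\E_{\cdot,i}\hG(J)\to\nabla_\phi J(0,\cdot,i)$ in $H$ as $\Delta\to0$. For rewards of smoothness $s\in[1,3]$, the first term is at most
\[
C\min\{1,(1+q)\Delta\}^{(s-1)/2}\ \text{ for every rule},\qquad C\Delta^{(s-1)/2}\ \text{ for the jump-adapted rule}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1. Reduction to the recursion.} Absorb $e^{-\beta t}$ into $\ell,v,J$, and $e^{-\beta T}$ into $h$. In the new notation, $e^{-\beta\tau_k}\delta_k$ becomes
\begin{equation}\label{eq:disc}
e^{\beta\Delta_k}v_{k+1}(X_{\tau_{k+1}})-(1+\beta\Delta_k)v_k(X_{\tau_k})+\Delta_k\ell .
\end{equation}
Given $\alpha$, the sequence $(X_{\tau_k})$ is Markov with kernels $\Pi_k$. We have $\pi^\phi\nabla_\phi\log\pi^\phi=2w\dot w$ and $\int w\dot w\,d\lambda=0$. Thus $\E[\hG(v)\mid\alpha]$ is given by \eqref{eq:rec}, with critic values $e^{\beta\Delta_k}v_{k+1}$ and with $f_k=\dot R(\tau_k,\cdot,\alpha_{\tau_k})$. The function $\E[|\hG(v)|\mid\alpha]$ has $H$-norm $O(N)$, so $\E N<\infty$ justifies the tower property.

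By Proposition~\ref{prop:stab}, removing the factor $e^{\beta\Delta_k}$ and replacing $v$ by $J$ costs at most $C\Delta+C\sup\|v-J\|_1$. We may therefore take $\beta=0$ and $v=J$. Let $\tau^+(t)$ be the first decision time after $t$, and let $J^\sharp(t)=J(\tau^+(t),\cdot,\alpha_{\tau^+(t)})$. It remains to compare $\E\cG^\Delta[J^\sharp,f]$ with $\E\cG[J^\alpha,\dot R]$.

\textbf{Step 2. Interpolation.} Let $\eta=\Delta+\eps$. Split each of $h,R,\dot R$ into a rough part of $H^1$-norm at most $2\varpi(\eta)$ and a smooth part of $H^3$-norm at most $2\varpi(\eta)/\eta$. Choosing the smooth parts from a countable dense set makes them measurable in $t$. By linearity, Lemma~\ref{lem:energy}(iii) and \eqref{eq:anneal}, the functions $J^\alpha$ and $J$ split with the same bounds, up to a constant.

Apply Propositions~\ref{prop:reg} and~\ref{prop:stab} to the rough parts, and Proposition~\ref{prop:cons} to the smooth parts. This yields
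\[
\E\big\|\cG^\Delta[J^\sharp,f]-\cG[J^\sharp,f]\big\|\le C\varpi(\eta)\Big(1+\frac{\Delta+\E\Theta}{\eta}\Big)\le C\varpi(\eta).
\]

\textbf{Step 3. The critic after a transition.} The function $J^\sharp(t)$ need not be close to $J^\alpha(t)$, so we compare them in expectation. The time $\tau^+(t)$ is a stopping time, and $\widetilde P_{0,t}S_t$ depends only on the path up to $t\le\tau^+(t)$. For $H^3$ rewards, \eqref{eq:anneal} and \eqref{eq:duh} therefore give
\begin{equation}\label{eq:swap}
\E\cG[J^\sharp,0]=\E\cG[J^\alpha(\tau^+(\cdot)),0].
\end{equation}
By \eqref{eq:reg1}, this identity extends to $H^1$ rewards.

The smooth part of $J^\alpha$ has a time derivative of $H^1$-norm at most $C\varpi(\eta)/\eta$. Hence $\|J^\alpha(\tau^+(t))-J^\alpha(t)\|_1\le C\varpi(\eta)$. The right side of \eqref{eq:swap} is thus within $C\varpi(\eta)$ of $\E\cG[J^\alpha,0]$. Finally,
\[
\E\|\cG[0,f-\dot R]\|\le C\,\E\int_0^T\|f(t)-\dot R(t,\cdot,\alpha_t)\|\,dt\le C\eta .
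\]
Proposition~\ref{prop:grad} now gives \eqref{eq:main}. The remaining assertions follow from the bounds on $\eps$ in Section~\ref{sec:form}.
\end{proof}

For smoother data, the local expansion used by \citet{JOZ} can replace the energy argument and gives a pointwise statement.

\begin{corollary}[Fixed starting points]
Suppose in addition that the bounds on $b,\sigma,w,\dot w$ hold with six continuous $x$-derivatives. Suppose also that $h,R,\dot R$ have six continuous $x$-derivatives of uniform polynomial growth. Then, for some $c'$ independent of $Q$ and for every $x$,
\[
|\E_{x,i}\hG(J)-\nabla_\phi J(0,x,i)|\le C\ip x^{c'}(\Delta+\eps).
\]
\end{corollary}

\begin{proof}
Let $C^j_{\rm pol}$ consist of the functions with $j$ continuous derivatives of polynomial growth. Differentiation of the stochastic flows shows that $P^a$ and $\widetilde P$ preserve these classes for $j\le6$, uniformly in the path. Thus $J^\alpha,J\in C^6_{\rm pol}$. In the proof of Proposition~\ref{prop:cons} with $v=J^\sharp$, we then have $g\in C^4_{\rm pol}$ and $F^a,\cL^av\in C^2_{\rm pol}$. By \eqref{eq:B} and \eqref{eq:loc},
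\[
l_k=\int_{I_k}\!\int\Big[w_k^2P^a_{\tau_k,t}F^a-w^2F^a+2w_k\dot w_kP^a_{\tau_k,t}\cL^av-2w\dot w\cL^av\Big]d\lambda\,dt .
\]
Dynkin's formula gives $|l_k(x)|\le C\ip x^{c'}\int_{I_k}(\Delta+\mathbf 1_{\{\alpha_t\ne\alpha_{\tau_k}\}})\,dt$. The moment bounds for $X$ then give $|e_0(x)|\le C\ip x^{c'}(\Delta+\Theta)$.

The identities \eqref{eq:duh}, \eqref{eq:perf} and \eqref{eq:swap} now hold pointwise, and so does the gradient formula of Proposition~\ref{prop:grad}. Since $J^\alpha$ is Lipschitz in time with values in $C^2_{\rm pol}$, formula \eqref{eq:duh} bounds the errors of Step~3 by $C\ip x^{c'}(\Delta+\eps)$. The discount factor in Step~1 costs $C\ip x^{c'}\Delta$, because $|S_kv_{k+1}|\le C\ip x^{c'}\Delta_k$.
\end{proof}

\subsection{The variance of the actor direction}

\begin{theorem}[Uniform second moment]\label{thm:var}
Let Assumption~\ref{ass} hold, and suppose that $|u|+m|\nabla u|\le K\ip x^c$ for $u=h$ and for every $u=R(t,\cdot,i)$. Then, for every generator and decision rule,
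\[
\big\|\E_{\cdot,i}|\hG(J)|^2\big\|\le C.
\]
\end{theorem}

\begin{proof}
A function $u$ with the stated bound satisfies
\[
|u(y)-u(x)|\le C(\ip x+\ip y)^c\,|y-x|/m(x).
\]
Given $\alpha$, the sampled and relaxed states obey $\E\ip{X_t}^\theta\le C_\theta\ip x^\theta$ for every real $\theta$, and the relaxed flow is Lipschitz in $L^4$. By H\"older's inequality, $|J|+m|\nabla J|\le C\ip x^c$.

A prime will denote norms with weight $\ip x^{2c}\omega$. Lemmas~\ref{lem:energy} and~\ref{lem:step} and Propositions~\ref{prop:reg} and~\ref{prop:stab} apply to this weight too. Since $\varrho>d+4c$, the norms $\|h\|_1'$, $\|R\|_1'$, $\|J\|_1'$ and $\|J^2\|_1$ are bounded.

Take $v=J$, and let $\psi_k$ be the score at step $k$. Its conditional mean is zero, and its conditional second moment is at most $4\int\Lambda^2d\lambda$. By \eqref{eq:disc},
\[
\hG=\sum_k\xi_k+\sum_k\psi_kd_k(X_{\tau_k})+\sum_k\Delta_k\Xi_k,
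\]
where
\[
\xi_k=\psi_k\big[v_{k+1}(X_{\tau_{k+1}})-v_{k+1}(X_{\tau_k})\big],\qquad d_k=v_{k+1}-v_k,\qquad \E[\Xi_k^2\mid\alpha]\le C\ip x^{2c}.
\]
The third sum is controlled by the Cauchy--Schwarz inequality.

\textbf{Step 1. State increments.} Fix the path. Let $g_k(x)$ and $\Psi_k(x)$ be the first and second moments of $\sum_{l\ge k}\xi_l$ given $X_{\tau_k}=x$. Then $g_k$ solves \eqref{eq:rec} with $f=0$, so
\begin{equation}\label{eq:gD}
\max_k\|g_k\|'+\sum_kD_k'(g_{k+1})\le C.
\end{equation}
On $I_k$, put $u^a=P^a_{t,\tau_{k+1}}g_{k+1}$ and $z^a=P^a_{t,\tau_{k+1}}(v_{k+1}g_{k+1})-v_{k+1}u^a$. Expanding the square gives
\[
\Psi_k=\Pi_k\Psi_{k+1}+\E[\xi_k^2\mid X_{\tau_k}=\cdot\,]+\int4w_k\dot w_kz^a(\tau_k)\,d\lambda .
\]
The middle term is at most $C\Delta_k\ip x^{2c}$. In this step we may assume $v_{k+1}\in C_c^\infty$, by cutoff, mollification and Fatou's lemma, because only its first-order bound will be used.

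The function $z^a$ vanishes at $\tau_{k+1}$ and has source $[\cL^a,v_{k+1}]u^a$. By \eqref{eq:comm}, this source is the sum of $\frac12V^av_{k+1}\cdot V^au^a$ and a term of dual norm at most $C\|u^a\|'\le C$. Let $z_1^a$ and $z_2^a$ be the corresponding parts of $z^a$.

By Lemma~\ref{lem:energy}, $\zeta^a=4\dot w_kz_2^a$ has a source of dual norm at most $C\Lambda$. Thus $y_k^2\le C\Delta_k$. For the other part, Duhamel's formula and \eqref{eq:Pcomm} give
\[
\|w_kz_1^a(\tau_k)\|\le C\int_{I_k}\big(\|w_kV^au^a\|'+\Lambda\sqrt{\Delta_k}\,\|V^au^a\|'\big)\,dt .
\]
Since $\int_{I_k}(\|V^au^a\|')^2\le C$, it follows that
\[
\Big\|\int4w_k\dot w_kz_1^a(\tau_k)\,d\lambda\Big\|\le C\sqrt{\Delta_kD_k'(g_{k+1})}+C\Delta_k .
\]
These bounds have a bounded sum by \eqref{eq:gD}. Hence \eqref{eq:sum} gives $\|\Psi_0\|\le C$.

\textbf{Step 2. Time and regime increments.} Given $\alpha$, the terms $\psi_kd_k(X_{\tau_k})$ are orthogonal. The second moment of their sum is therefore at most $C\,\E\sum_k\Pi_{0,k}d_k^2$, where $\Pi_{0,k}=\Pi_0\cdots\Pi_{k-1}$. Using $d_k^2=v_{k+1}^2-v_k^2-2v_kd_k$, we obtain
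\[
\sum_k\Pi_{0,k}d_k^2=\Pi_{0,N}v_N^2-v_0^2-\sum_k\Pi_{0,k}(\Pi_k-I)v_{k+1}^2-2\sum_k\Pi_{0,k}(v_kd_k).
\]
The first three terms are bounded in $H$, the third by Proposition~\ref{prop:stab}.

In the last sum, $\Pi_{0,k}$, $v_k$ and the event $\{k<N\}$ are $\cF_{\tau_k}$-measurable. By \eqref{eq:anneal}, we may replace $d_k$ by $J^\alpha(\tau_{k+1})-J^\alpha(\tau_k)$ under the expectation. The resulting expectation has norm at most $C\,\E\int_0^T\|\partial_tJ^\alpha\|'\,dt$. This is bounded by \eqref{eq:reg2} with $j=1$ and $v=0$.
\end{proof}

\begin{corollary}[Batch estimation]
Suppose that the hypotheses of Theorem~\ref{thm:var} hold and that the rewards have smoothness $s$. Let $X_0$ have law $\mu=\rho\,\omega\,dx$ with $\rho\in H$, and let $\hG_M$ be the average of $M$ independent copies of $\hG(J)$. Then
\[
\E\Big|\hG_M-\nabla_\phi\int J(0,x,i)\,\mu(dx)\Big|^2\le C\|\rho\|^2(\Delta+\eps)^{s-1}+\frac{C\|\rho\|}{M}.
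\]
\end{corollary}

\begin{proof}
Pair the estimates of Theorems~\ref{thm:main} and~\ref{thm:var} with $\rho$, and use the bias-variance decomposition.
\end{proof}

\section{Applications: sharpness in a two-regime problem}\label{sec:ex}

Take $d=T=1$, $m\equiv1$, $\beta=0$ and $\ell=0$. Let the chain jump between two regimes at rate $q$ in each direction. For $a=(a^1,a^2)\in\{-1,1\}\times\{1,2\}$ and $|\phi|<1$, set
\[
b=a^1,\qquad\sigma=\mathbf 1_{\{a^2\ne i\}},\qquad\pi^\phi(a\mid i)=\frac{e^{\phi a^1}}{2\cosh\phi}\,\mathbf 1_{\{a^2=i\}}.
\]
The second component of the action cancels the noise as long as it matches the regime. Thus $J(t,x,i)=h(x+(1-t)\tanh\phi)$. At $\phi=0$ we have $J=h$ and $\nabla_\phi J(0,\cdot,i)=h'$.

\begin{theorem}[Matching lower bound]\label{thm:sharp}
Let $s\in[1,3]$ and $q\ge0$, and use the uniform grid with $\Delta=1/N$, $N\ge2$. Put
\[
\eta=\min\{1,(1+q)\Delta\},\qquad\nu=\eta^{-1/2},\qquad h(x)=\nu^{-s}\sin(\nu x).
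\]
Assumption~\ref{ass} holds and the rewards have smoothness $s$, with constants independent of $q$ and $\Delta$. At $\phi=0$,
\[
\|\E_{\cdot,i}\hG(J)-\nabla_\phi J(0,\cdot,i)\|\ge c_0\,\eta^{(s-1)/2},
\]
where $c_0>0$ depends only on $\varrho$.
\end{theorem}

\begin{proof}
For $\theta>0$ we have $\cK(\theta,h)\le C\min\{\nu^{1-s},\theta\nu^{3-s}\}\le C\theta^{(s-1)/2}$. This gives the first claim.

Let $\Theta_k$ be the stale time in $I_k$. Given $\alpha$, the state $X_{\tau_{k+1}}$ is $x+\Delta\sum_{l\le k}a_l^1$ plus an independent centered Gaussian variable of variance $\sum_{l\le k}\Theta_l$. The score is $a_k^1$. By the symmetry of the chain, the variables $\Theta_k$ are independent and identically distributed. Characteristic functions therefore give $\E_{x,i}\hG(J)=\mathfrak m\,h'(x)$, where
\[
\mathfrak m=\frac{\sin(\nu\Delta)}{\nu\Delta}\cdot\frac1N\sum_{k<N}\cos^k(\nu\Delta)\,\big(\E e^{-\nu^2\Theta_0/2}\big)^{k+1}.
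\]
Since $\nu^2\Delta\le1$, every factor in a summand lies in $[0,1]$, as does the prefactor.

If $q\le1$, then $\nu^2\ge1/(2\Delta)$, and hence $\cos(\nu\Delta)\le e^{-\nu^2\Delta^2/2}\le e^{-\Delta/4}$. If $q>1$, then
\[
\E\Theta_0=\tfrac12\int_0^\Delta(1-e^{-2qt})\,dt\ge c_1\Delta\eta
\]
for an absolute constant $c_1>0$. As $\nu^2\Theta_0\le1$, this gives $\E e^{-\nu^2\Theta_0/2}\le1-\nu^2\E\Theta_0/4\le1-c_1\Delta/4$.

In both cases, the summands with $k\ge N/2$ are bounded away from one. They make up at least a third of the sum's indices, so $1-\mathfrak m$ is bounded below by a positive absolute constant. Finally, $\|h'\|=\eta^{(s-1)/2}\|\cos(\nu\,\cdot)\|$, and $\inf_{\nu\ge1}\|\cos(\nu\,\cdot)\|>0$.
\end{proof}

\begin{remark}
If $q\Delta\ge1$, the reward is $\sin x$ and the bias stays bounded away from zero however fine the grid is. If $q=0$, the two decision rules coincide, so the jump-adapted rate is also sharp.

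The case $q=0$ gives two further conclusions. For $h=0$ and $v=\sin(\nu x)$ with $\nu$ fixed, the same formula shows that $\E\hG(v)\to v'$ as $\Delta\to0$. So the critic norm in \eqref{eq:main} cannot be replaced by one of lower order. Also, occupation matching is impossible in this model. It would force $X_t=x+t\tanh\phi$, and hence $a_t^1=\tanh\phi\notin\{-1,1\}$.
\end{remark}

\begin{example}[A single starting point]\label{ex:point}
Take one regime, $d=2$, $T=1$, $\beta=0$, $\ell=0$, $\sigma=0$ and $b=a\in\{-1,1\}^2$. Let
\[
\pi^\phi(a)=\frac{e^{\phi a^1}}{4\cosh\phi},\qquad h(x)=\max\{-|x_2|,\min\{x_1,|x_2|\}\}.
\]
Starting from the origin, $J=0$ for all $\phi$. At $\phi=0$, the conditional mean of an actor increment from the state $x$ lies in $[0,\Delta]$. It equals $\Delta$ if $|x_1|+2\Delta\le|x_2|$, and zero if $|x_1|\ge|x_2|+2\Delta$. The coordinates of the state are independent simple random walks. By the central limit theorem, $\E_0\hG(J)\to1/2$, whereas the gradient is zero.
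\end{example}

\section{Conclusions}\label{sec:end}

Regime-switching enters our bias bound only through the expected stale time, and it does not enter the variance bound at all. For rewards of smoothness $s\in(1,3]$, a worst-case bias $\eta$ requires of order $(1+q)\eta^{-2/(s-1)}$ decisions per trajectory on a uniform grid. Resampling at transitions achieves the same bias with $O(q+\eta^{-2/(s-1)})$ decisions on average, and it needs no knowledge of $Q$. Our proofs condition on the regime path, so they do not cover switching rates that depend on the state or the action.

\end{document}
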